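# Large ISI channel matrices: the gap at zero, and an exact solution for equal taps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A MIMO channel with intersymbol interference (ISI), $L$ taps and frame length $K$ is described by a $K\times(K+L-1)$ block Toeplitz matrix $H$. We take the taps to be independent square complex Gaussian matrices, let their size tend to infinity, and ask how far the spectrum of $HH^*$ stays from zero. For total power one and rms delay spread $\tau$, this gap is asymptotic to $\zeta_*(\tau/K)^4$ as $K/L\to\infty$, provided $\tau/L$ is bounded below. Here $\zeta_*\approx266.8$ is an explicit elliptic constant.

For taps of equal power we treat every $K$ and $L$. The limit distribution, its gap and the mutual information are then determined by $2\lceil K/L\rceil-1$ algebraic equations of product form, and an interlacing condition selects the right solution. For $K\le L$ this gives the inverse of the Cauchy transform in closed form.

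## 1 Introduction

Interference in a multi-antenna link can be removed by inverting the channel matrix, at a cost in power which is governed by the small singular values. For a frequency selective channel with $L$ taps, used over a frame of length $K$, the matrix to be inverted is

$$
H=\begin{bmatrix}
A_1&A_2&\cdots&A_L&&\\
&\ddots&\ddots&&\ddots&\\
&&A_1&A_2&\cdots&A_L
\end{bmatrix},
$$

with $K$ block rows and $K+L-1$ block columns. Throughout, the $A_l$ are independent $N\times N$ matrices with independent, circularly symmetric complex Gaussian entries of variance $p_l/N$. The tap powers $p_l\ge0$ are not all zero.

Rashidi Far, Oraby, Bryc and Speicher [1, 2] showed that the eigenvalue distribution of $HH^*$ has a limit $\mu$ as $N\to\infty$. They described $\mu$ by $2K+L-1$ quadratic equations. They report that symbolic solution failed already for $K=L=4$ and equal powers, so they used Newton's method and chose the root by inspection. Helton, Rashidi Far and Speicher [3] later characterized the right root by positivity, and the mutual information can be written in terms of this root [4]. There are also variational formulas for the edges of such distributions, due to Lehner [5] and to Parmaksiz and van Handel [6]; see [7] for a related block ensemble. These results allow numerical evaluation for a given channel. They involve a number of unknowns which grows with $K$, and they do not show how the answer depends on the frame and the taps.

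We ask: *how large is the gap between zero and the support of $\mu$?*

Since $H$ has $L-1$ more block columns than block rows, one expects a gap. A matrix of the same shape with i.i.d. entries and unit power per row has the Marchenko–Pastur gap, asymptotic to $((L-1)/2K)^2$ for long frames. We show that the gap of the ISI channel is of order $K^{-4}$ for any fixed profile with at least two nonzero taps. To leading order it depends on the profile only through the total power and the delay spread.

For equal powers we determine the gap for all $K$ and $L$ by reducing the equations of [1] to a system whose size depends only on $\lceil K/L\rceil$. The closest earlier result that we know is by Bouttier, Di Francesco and Guitter [8]. In counting labelled trees between two walls, they solved by theta functions a recursion equivalent to our case $L=2$, $p_1=p_2$. Their scaling limit concerns what is here the upper edge of the spectrum.

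Section 2 collects notation and the results that we use. Section 3 states the two theorems and Section 4 proves them. Section 5 gives examples, including the case $K=L=4$ of [1], and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

We write

$$G(z)=\int\frac{d\mu(t)}{z-t},\qquad \lambda=\min\operatorname{supp}\mu .$$

Inequalities between vectors are entrywise. A vector $(f_1,\dots,f_K)$ is extended by zero to a sequence on $\mathbb Z$.

For a nonnegative sequence $f$, and for $j$ with $f_j>0$, put

$$
g_i=\frac1{1+\sum_l p_lf_{i-l+1}},\qquad
Z_j(f)=\sum_l p_l\,g_{j+l-1}-\frac1{f_j}.\tag{1}
$$

Two properties are immediate.

- **(P1)** If $f\le F$ and $f_j=F_j>0$, then $Z_j(f)\ge Z_j(F)$.
- **(P2)** The quantity $\theta F_j\,Z_j(\theta F)$ is strictly increasing in $\theta>0$.

### 2.2 The limit distribution

We use [1, Section 3.3] in the following form; for equal powers see also [1, Section 5.3.1]. There are probability measures $\mu_1,\dots,\mu_K$ with average $\mu$ such that the functions $f_j(z)=\int(t-z)^{-1}d\mu_j(t)$ satisfy

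$$Z_j(f)=z,\qquad 1\le j\le K.\tag{2}$$

By analytic continuation this holds for all real $z<\lambda$. There $f(z)$ is positive and increasing, it tends to $0$ as $z\to-\infty$, and $\sum_jf_j(z)=-KG(z)$.

For a selfadjoint polynomial with matrix coefficients in independent GUE matrices, the spectrum almost surely lies eventually in any neighbourhood of the support of the limit distribution [9, 10]. Hence the smallest eigenvalue of $HH^*$ converges almost surely to $\lambda$ as $N\to\infty$.

### 2.3 Elliptic functions

Let $\mathbf K$ and $\mathbf E$ be the complete elliptic integrals of modulus $\kappa\in[0,1)$, and put $\kappa'^2=1-\kappa^2$. The Jacobi function $\operatorname{cn}$ is positive on $(-\mathbf K,\mathbf K)$ and has simple zeros at the endpoints. We need the classical formulas

$$
(\log\operatorname{cn})''=-\frac{\kappa'^2}{\operatorname{cn}^2}-\kappa^2\operatorname{cn}^2,\qquad
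\int_0^{\mathbf K}\operatorname{cn}^2=\frac{\mathbf E-\kappa'^2\mathbf K}{\kappa^2},\qquad
\frac{d\mathbf K}{d\kappa}=\frac{\mathbf E-\kappa'^2\mathbf K}{\kappa\kappa'^2}.\tag{3}
$$

## 3 Statement of the Theorems

### 3.1 Long frames with general tap powers

**Notation 1.** When $\sum p_l=1$, the *rms delay spread* $\tau$ is defined by

$$\tau^2=\sum_l p_l(l-\bar l)^2,\qquad \bar l=\sum_l p_l\,l.$$

For $0\le\kappa<1$ put

$$
\zeta(\kappa)=64\,\kappa^2\kappa'^2\,\mathbf K^4,\qquad
\Gamma(\kappa)=\frac{\mathbf E-\kappa'^2\mathbf K}{8\,\kappa^2\kappa'^2\,\mathbf K^3},
$$

with $\Gamma(0)=1/(4\pi^2)$ by continuity. By (3),

$$(\log\zeta)'=\frac{2(2\mathbf E-\mathbf K)}{\kappa\kappa'^2\mathbf K}.$$

So $\zeta$ increases up to the unique root $\kappa_*$ of $2\mathbf E=\mathbf K$ and decreases afterwards. This root is the modulus of Euler's figure-eight elastica. We put $\zeta_*=\zeta(\kappa_*)\approx266.8$.

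**Theorem 2.** *Fix $\delta>0$. Along any sequence of channels with $\sum p_l=1$, $\tau\ge\delta L$ and $K/L\to\infty$, we have*

$$\lambda\sim\zeta_*\,(\tau/K)^4.\tag{4}$$

*Moreover, for every $0\le\kappa<\kappa_*$,*

$$
\Big(\frac\tau K\Big)^2\int\frac{d\mu(t)}{t-(\tau/K)^4\zeta(\kappa)}\longrightarrow\Gamma(\kappa).\tag{5}
$$

*In particular, $\int t^{-1}d\mu(t)\sim K^2/(4\pi^2\tau^2)$.*

The theorem covers every fixed profile with at least two nonzero taps, and it also allows $L$ to grow with $K$. The last integral is the limiting power per symbol used by the zero-forcing precoder $H^*(HH^*)^{-1}$. For the matrix with i.i.d. entries this power is only $(K+L-1)/(L-1)$.

The idea is that, for slowly varying $f$, the system (2) approximates the equation $-\tau^2(\log f)''=1/f+zf$. We turn the solutions of this equation into rigorous upper and lower barriers for (2).

### 3.2 Arbitrary frames with equal tap powers

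**Notation 3.** Write $K=mL+r$ with $m\ge0$ and $1\le r\le L$. To numbers

$$S>0,\qquad 0<x_0<y_1<x_1<\dots<y_m<x_m<1$$

we attach the polynomials

$$
X(x)=(m+2+S)\prod_{i=0}^m\frac{x-x_i}{1-x_i},\qquad
Y(x)=(m+1+S)\prod_{i=1}^m\frac{x-y_i}{1-y_i},
$$

and denote their leading coefficients by $X_*$ and $Y_*$. We call these numbers a *configuration* if

$$
Y(x_i)^2=x_i^{\,m-r}\quad(0\le i\le m),\qquad
X(y_i)^2=y_i^{\,L+m+1-r}\quad(1\le i\le m).\tag{6}
$$

The *value* of a configuration is

$$
z=\frac1{m+1+S}\Big(L-r-\sum_{i=0}^m\frac{1+x_i}{1-x_i}\Big)
+\frac1{m+2+S}\Big(r+\sum_{i=1}^m\frac{1+y_i}{1-y_i}\Big).\tag{7}
$$

**Theorem 4.** *Let $K,L\ge1$ and $p_1=\dots=p_L=1$.*

1. *For every $z<0$ there is exactly one configuration with value $z$, and $G(z)=-S/K$.*
2. *The gap $\lambda$ is the supremum of the values of all configurations.*
3. *For $s>0$, the configuration with value $-s$ gives the mutual information at noise level $s$:*

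$$
K\int\log\Big(1+\frac ts\Big)d\mu(t)=(m+r)\log X_*+(L-1-m-r)\log Y_*+sS-K-K\log s .\tag{8}
$$

For $K\le L$ we have $m=0$, and (6) reads $x_0=(1+S)^{-2/K}$. Thus, for $z<0$ and $G=G(z)$,

$$
z=\frac1{1-KG}\Big(L-K+\frac{1+q}{1-q}\Big)+\frac K{2-KG},\qquad q=(1-KG)^{2/K}.\tag{9}
$$

Subtracting $1/G$ gives the $R$-transform of $\mu$. The gap $\lambda$ is the supremum of the right-hand side over $G<0$.

The theorem rests on the observation that, for equal powers, differencing (1) and (2) gives

$$\frac1{f_{j+1}}-\frac1{f_j}=g_{j+L}-g_j,\qquad \frac1{g_i}-\frac1{g_{i-1}}=f_i-f_{i-L}.\tag{10}$$

This is a travelling wave reduction of Hirota's discrete KdV equation [11]. The integrability of such reductions is studied by Hone and Kouloukas [12]. Lemma 8 below is a form of the Lax pair of that equation, and we use it in the manner of Moser's solution of open lattices [13]. The two ends of the frame then produce the two families of equations in (6).

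## 4 Proof of the Main Theorems

### 4.1 A comparison lemma

The bound on $\lambda$ in the next lemma is a case of the variational formula of [6]. We include a proof because we also need the bound on $f(z)$.

**Lemma 5.** *Let $F\in(0,\infty)^K$ and $z_0=\min_jZ_j(F)$. Then $\lambda\ge z_0$, and $f(z)<F$ for $z<z_0$. For $z\le0$, the system (2) has at most one positive solution.*

*Proof.* By (P1), a positive solution $f\le F$ of (2) with $z<z_0$ satisfies $f<F$. Letting $z$ increase from $-\infty$, we obtain $f(z)<F$ for $z<\min(\lambda,z_0)$.

Suppose that $\lambda<z_0$. Then $f=f(\lambda-)$ is finite, solves (2) at $z=\lambda$, and satisfies $f<F$. Put $w_j=f_j-f_j^2/F_j>0$ for $1\le j\le K$, and define $\tilde g$ from $F$ as in (1). The Cauchy–Schwarz inequality gives

$$g_i^{-2}\le\tilde g_i^{-1}\Big(g_i^{-1}-\sum_lp_lw_{i-l+1}\Big),
\qquad\text{that is,}\qquad
g_i^2\sum_lp_lw_{i-l+1}\le g_i-\tilde g_i .$$

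Hence the Jacobian $J$ of $Z$ at $f$ satisfies

$$(Jw)_j\ge\frac1{f_j}-\frac1{F_j}-\sum_lp_l(g_{j+l-1}-\tilde g_{j+l-1})=Z_j(F)-\lambda>0 .$$

The off-diagonal entries of $J$ are nonpositive. So $J\operatorname{diag}(w)$ is strictly diagonally dominant, and $J$ is invertible. By the implicit function theorem, $f(z)$ and therefore $G(z)$ extend analytically to a neighbourhood of $\lambda$, with real values on the real axis. By Stieltjes inversion $\mu$ has no mass near $\lambda$, a contradiction.

For uniqueness, let $f,F$ be positive solutions with $\theta=\max_j f_j/F_j>1$, the maximum being attained at $j$. Then (P1) and (P2) give

$$f_jz\ge\theta F_jZ_j(\theta F)>F_jz,$$

which is impossible for $z\le0$. ∎

### 4.2 Proof of Theorem 2

Let $I$ be an open interval of length $\ell$ with midpoint $c$. For an amplitude $\theta>0$ and a modulus $\kappa$, define the *profile*

$$
F(x)=\frac{\theta\,\ell^2}{8\tau^2\kappa'^2\mathbf K^2}\,\operatorname{cn}^2\Big(\frac{2\mathbf K(x-c)}\ell\Big)\quad(x\in I),\qquad F(x)=0\quad(x\notin I),
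$$

and write $F_j=F(j)$. By (3), the mean of $F$ over $I$ is $\theta(\ell/\tau)^2\Gamma(\kappa)$, and $u=\log F$ satisfies

$$-\tau^2u''=\frac\theta F+\Big(\frac\tau\ell\Big)^4\frac{\zeta(\kappa)}\theta\,F.\tag{11}$$

Let $d(x)$ be the distance from $x\in I$ to the boundary of $I$, divided by $L$. Fix $\kappa_1<1$. The function $\operatorname{cn}(2\mathbf Ky)/(1-4y^2)$ is smooth and positive for $|y|\le\frac12$ and $\kappa\le\kappa_1$. Since $\delta L\le\tau\le L$, it follows that on $I$

$$C^{-1}\theta d^2\le F\le C\theta d^2,\qquad L^n|u^{(n)}|\le Cd^{-n}\quad(n=1,2,3),\tag{12}$$

where $C$ depends only on $\kappa_1$ and $\delta$.

**Lemma 6.** *Let $\theta\ne1$. There is $R$, depending only on $\theta,\kappa_1,\delta$, such that for $\kappa\le\kappa_1$ and all integers $j\in I$ with $d(j)\ge R$, the number*

$$Z_j(F)-(\tau/\ell)^4\zeta(\kappa)/\theta$$

*is nonzero and has the sign of $\theta-1$.*

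*Proof.* We evaluate $d,u',u''$ at $j$ and take $d\ge2$. For $|h|<L$, (12) gives

$$F_{j+h}/F_j=1+hu'+\tfrac12h^2(u''+u'^2)+O(d^{-3}).$$

Therefore, with $g$ defined from $F$,

$$
\frac1{F_jg_{j+l-1}}=1+\frac1{F_j}+(l-\bar l)u'+\tfrac12\big((l-\bar l)^2+\tau^2\big)(u''+u'^2)+O(d^{-3}).
$$

Take reciprocals and average with the weights $p_l$. The terms in $u'$ and $u'^2$ cancel, leaving

$$F_jZ_j(F)=-1/F_j-\tau^2u''+O(d^{-3}).$$

By (11) and (12),

$$Z_j(F)=\Big(\frac\tau\ell\Big)^4\frac{\zeta(\kappa)}\theta+\frac{\theta-1+O(1/d)}{F_j^2}.\qquad∎$$

Write

$$M(z)=(\tau/K)^2\int\frac{d\mu(t)}{t-z}=(\tau/K)^2\,\frac1K\sum_jf_j(z).$$

For each interval used below, the endpoints are within $O(L)$ of $0$ and $K$. So $\ell/K\to1$, and Riemann sums give $(\tau/K)^2K^{-1}\sum_{j=1}^KF_j\to\theta\,\Gamma(\kappa)$.

**Upper barriers.** Fix $\theta>1$ and a modulus $\kappa_1$. Take $R$ from Lemma 6 and $I=(1-RL,K+RL)$. By (P1), replacing $F$ by zero outside $\{1,\dots,K\}$ can only increase $Z_1(F),\dots,Z_K(F)$. Lemmas 5 and 6 therefore give

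$$\lambda\ge(\tau/\ell)^4\zeta(\kappa_1)/\theta,$$

and $f(z)<F$ for $z$ below this number. Taking $\kappa_1=\kappa_*$ and letting $\theta\downarrow1$, we get

$$\liminf\,(K/\tau)^4\lambda\ge\zeta_*.\tag{13}$$

Now let $z=(\tau/K)^4\zeta(\kappa)$ with $\kappa<\kappa_1<\kappa_*$, and let $\theta>1$ satisfy $\zeta(\kappa_1)/\theta>\zeta(\kappa)$. Then $\limsup M(z)\le\theta\,\Gamma(\kappa_1)$. Letting $\theta\downarrow1$ and then $\kappa_1\downarrow\kappa$ proves the upper bound in (5).

**Lower barriers.** Let $0\le z<\lambda$. We use the sweeping argument familiar from elliptic equations. Consider a continuous one-parameter family of profiles and a set $V\subset\{1,\dots,K\}\cap I$. Suppose that every member satisfies

$$Z_j(F)<z\quad(j\in V),\qquad F_j\le f_j(z)\quad(j\notin V).$$

If the first member is smaller than $f(z)$ on $V$, then all members are. Indeed, a first contact at $j\in V$ would give $Z_j(F)\ge z$ by (P1).

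We first get a rough bound. Take $I=(0,K+1)$, $V=\{1,\dots,K\}$ and modulus $0$. Let $R_0$ be the constant of Lemma 6 for $\theta=\frac12$.

- Where $d(j)\ge R_0$, (P2) gives $Z_j(F)<0$ for all $\theta\le\frac12$.
- Where $d(j)<R_0$, (12) gives $F_j<1$ for all $\theta$ up to some $\theta_0(\delta)\in(0,\frac12]$. There $Z_j(F)\le1-1/F_j<0$.

Sweep $\theta$ from a sufficiently small value up to $\theta_0$. This yields

$$f_j(z)\ge c_0\big(\min(j,K+1-j)/L\big)^2,\qquad c_0=c_0(\delta)>0.\tag{14}$$

Next fix $\theta<1$ and $\kappa_1<1$, and take $R$ from Lemma 6. Put

$$I=(R'L,\;K+1-R'L),\qquad V=\{j\in I:d(j)\ge R\},$$

where $R'$ is a constant with $c_0R'^2>CR^2$. By (12) and (14), every profile with amplitude at most $\theta$ and modulus at most $\kappa_1$ is at most $f(z)$ outside $V$. Suppose that

$$\theta^{-1}(\tau/\ell)^4\max_{\kappa\le\kappa_1}\zeta(\kappa)\le z<\lambda.\tag{15}$$

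First keep the modulus at $0$ and increase the amplitude from a small value to $\theta$. Then increase the modulus from $0$ to $\kappa_1$. By Lemma 6 and (P2), $Z_j(F)<z$ on $V$ throughout. Hence $f(z)$ dominates the last profile. So, along any sequence for which (15) eventually holds,

$$\liminf M(z)\ge\theta\,\Gamma(\kappa_1).\tag{16}$$

Take $z=(\tau/K)^4\zeta(\kappa)$ with $\kappa<\kappa_*$; by (13), eventually $z<\lambda$. If $\kappa>0$, then (15) eventually holds for any $\kappa_1<\kappa$ and $\theta$ close to $1$. If $\kappa=0$, it holds with $\kappa_1=0$. Thus (16) gives the lower bound in (5).

**The upper bound on $\lambda$.** Suppose that $\lambda\ge(1+2\varepsilon)\zeta_*(\tau/K)^4$ along a subsequence, for some $\varepsilon>0$. Take

$$z=(1+\varepsilon)\zeta_*(\tau/K)^4,\qquad (1+\varepsilon)^{-1}<\theta<1.$$

Then (15) eventually holds for every fixed $\kappa_1<1$. Since $\Gamma(\kappa_1)\to\infty$ as $\kappa_1\to1$, (16) forces $M(z)\to\infty$.

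On the other hand, $t/(t-z)\le(1+2\varepsilon)/\varepsilon$ on the support of $\mu$. So $M(z)\le(1+2\varepsilon)M(0)/\varepsilon$, which is bounded by (5). This contradiction and (13) prove (4). ∎

### 4.3 Proof of Theorem 4

We will group the unknowns according to their index modulo $L$. Passing from one group to the next preserves a polynomial, and the two polynomials that occur are $X$ and $Y$.

**Strings.** A *string of length $n\ge0$* is a list $\sigma=(a_0,c_0,a_1,\dots,c_{n-1},a_n)$ of positive numbers. Put $b_k=c_k+1/a_{k+1}$, and define polynomials in $x$ by $D_{-1}=0$, $E_0=1$ and

$$D_k=D_{k-1}+a_kE_k,\qquad E_{k+1}=xE_k+(x-1)b_kD_k.\tag{17}$$

Both $D_k$ and $E_k$ have degree $k$, with $E_k(1)=1$ and $D_k(1)=a_0+\dots+a_k$. We write $D^\sigma=D_n$ and $E^\sigma=E_n$. For $n\ge1$, let $\sigma^\flat$ be $\sigma$ with $a_0,c_0$ removed.

Eliminating $E_k$ gives

$$
\frac{D_{k+1}}{a_{k+1}}=e_kD_k-\frac x{a_k}D_{k-1},\qquad
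e_k=(x-1)c_k+\frac x{a_k}+\frac x{a_{k+1}}.\tag{18}
$$

So $D^\sigma/(a_0\cdots a_n)$ is a tridiagonal determinant with diagonal entries $e_k$ and off-diagonal products $x/a_k^2$. In particular, reversing $\sigma$ does not change $D^\sigma$. Also $(-1)^kD_k(0)>0$, and the leading coefficient of $D^\sigma$ is

$$a_0\cdots a_n\prod_{k<n}\Big(c_k+\frac1{a_k}+\frac1{a_{k+1}}\Big).\tag{19}$$

Recurrences such as (18) are known from orthogonal Laurent polynomials [14], and part (c) below uses the usual interlacing argument.

**Lemma 7.**

*(a) The pair $(D^\sigma,E^\sigma)$ determines $\sigma$.*

*(b) For $n\ge1$, $\;D^\sigma E^{\sigma^\flat}-E^\sigma D^{\sigma^\flat}=a_0x^{n-1}$.*

*(c) For $n\ge1$, the pairs $(D^\sigma,D^{\sigma^\flat})$ are exactly the pairs $(X,Y)$ of real polynomials of degrees $n$ and $n-1$ which satisfy $X(1)>Y(1)>0$ and whose zeros are simple, lie in $(0,1)$ and strictly interlace.*

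*Proof.* (a) The ratio of the leading coefficients is $a_n$. Then (17) gives in turn $D_{n-1}$, $b_{n-1}=-E_n(0)/D_{n-1}(0)$ and $E_{n-1}$. Repeat.

(b) The linear map $(D_k,E_k)\mapsto(D_{k+1},E_{k+1})$ has determinant $x$, and the same maps with $k\ge1$ generate the polynomials of $\sigma^\flat$. For $n=1$ the left side is $D_1-a_1E_1=a_0$.

(c) By reversal it suffices to treat the pairs $(D_n,D_{n-1})$. At a positive zero of $D_k$, (18) shows that $D_{k+1}$ and $D_{k-1}$ have opposite signs. Together with the signs at $0$ and $1$, this gives interlacing in $(0,1)$ by induction.

Conversely, given $(X,Y)$, write $X=(ux-v)Y-xU$ with $\deg U\le n-2$. Here $v=-X(0)/Y(0)>0$. If $n=1$, then $U=0$. If $n\ge2$, then $U$ alternates in sign on the zeros of $Y$ and is positive at the largest one. So $U$ has degree $n-2$, its zeros interlace those of $Y$, and $U(1)>0$. Put

$$a_n=X(1)-Y(1),\qquad c_{n-1}=\frac v{a_n},\qquad \rho=u-v-1=\frac{a_n+U(1)}{Y(1)}.$$

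These numbers are positive, and $Y(1)-U(1)/\rho=a_n/\rho$. By induction, trivially if $n=1$, there is a string with $(D_{n-1},D_{n-2})=(Y,U/\rho)$, and its last entry is $a_n/\rho$. After appending $c_{n-1},a_n$, (18) gives $D_n=X$. ∎

**An isospectral step.** For a string $\sigma$, put $\varphi_k=1/b_k$ for $0\le k<n$ and $\varphi_{-1}=\varphi_n=0$. Define $T\sigma$ by

$$a_k'=a_k+\varphi_k-\varphi_{k-1},\qquad c_k'=b_k-1/a_k'.$$

Since $\varphi_{k-1}<a_k$, we have $a_k'>\varphi_k$. Hence $T\sigma$ is again a string.

**Lemma 8.** *We have $D^{T\sigma}=D^\sigma$ and $xE^{T\sigma}=E^\sigma+(x-1)D^\sigma/a_n'$.*

*Proof.* Let primes refer to $T\sigma$. We show by induction that

$$D_k'=D_k+\varphi_kE_k,\qquad xE_k'=E_k+(x-1)D_k'/a_k'.$$

The case $k=0$ is clear, and $k=n$ is the lemma. Assume both identities for some $k<n$. Using $c_k'+1/a_k'=b_k$ and $b_kD_k'=b_kD_k+E_k$, we get

$$E_{k+1}'=E_k+(x-1)\Big(b_k+\frac1{a'_{k+1}}\Big)D_k'=E_{k+1}+(x-1)\frac{D_k'}{a_{k+1}'}.\tag{20}$$

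Also $xD_k'=D_k+\varphi_kE_{k+1}$ by (17). Therefore

$$D_{k+1}'=xD_k'+a_{k+1}'E_{k+1}=D_k+(a_{k+1}+\varphi_{k+1})E_{k+1}=D_{k+1}+\varphi_{k+1}E_{k+1}.$$

Adding $(x-1)E_{k+1}'=(x-1)(D_{k+1}'-D_k')/a_{k+1}'$ to (20) gives the second identity. ∎

**Solutions as closed strings.** Let $f$ be a positive solution of (2) for some real $z$. Put

$$\alpha_i=1/g_i\quad(0\le i\le K+L),\qquad \gamma_j=-z+g_{j+1}+\dots+g_{j+L-1}\quad(0\le j\le K).$$

Then

$$
\begin{aligned}
&\alpha_0=1,\qquad \alpha_i-\alpha_{i-1}=f_i-f_{i-L}&&(1\le i\le K+L),\\
&1/f_j=\gamma_{j-1}+1/\alpha_{j+L-1}=\gamma_j+1/\alpha_j&&(1\le j\le K).
\end{aligned}\tag{21}
$$

The $\gamma_j$ are positive, because $\alpha_j$ and $\alpha_{j+L-1}$ exceed $f_j$. Conversely, every positive solution of (21) arises in this way. Indeed, the first line gives $\alpha_i=1+f_{i-L+1}+\dots+f_i$, and the last equality says that $\gamma_j-g_{j+1}-\dots-g_{j+L-1}$ does not depend on $j$.

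Consider the list $(\alpha_j,\gamma_j,\alpha_{j+L},\gamma_{j+L},\dots)$. For $0\le j\le r$, let $\sigma_j$ be its initial string of length $m+1$. For $r\le j\le L$, let $\hat\sigma_j$ be its initial string of length $m$. With $\varphi_k=f_{j+kL}$, the equations (21) say exactly that $\alpha_0=1$ and

$$\sigma_j=T\sigma_{j-1}\quad(1\le j\le r),\qquad\hat\sigma_j=T\hat\sigma_{j-1}\quad(r<j\le L).$$

The only overlaps between these strings are that $\hat\sigma_r$ is $\sigma_r$ without its last two entries, and that $\hat\sigma_L=\sigma_0^\flat$.

Call a string $\sigma$ of length $m+1$ with $a_0=1$ *closed* if applying $T^r$, deleting the last two entries and applying $T^{L-r}$ produces $\sigma^\flat$. We have shown that the closed strings are exactly the strings $\sigma_0$ of positive solutions of (2) with $z$ real.

**From a solution to a configuration.** Put $X=D^{\sigma_0}$, $Y=D^{\sigma_0^\flat}$ and $S=\sum f_j$. Then

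$$Y(1)=\sum_{k=1}^{m+1}\alpha_{kL}=m+1+S,\qquad X(1)=Y(1)+1.$$

By Lemma 7(c), $X$ and $Y$ have the form required in Notation 3.

By Lemma 8, $D^{\sigma_r}=X$ and $D^{\hat\sigma_r}=Y$. The last entry of $\sigma_r$ is $\alpha_{K+L}=1$. So (17) gives

$$E^{\sigma_r}=X-Y,\qquad xE^{\hat\sigma_r}=X-Y-(x-1)bY,\qquad b=-z+\sum_{i=1}^Lg_{K+i}.$$

Iterating the second identity of Lemma 8, we find

$$
\begin{aligned}
x^{L-r+1}E^{\sigma_0}&=x^{L+1}(X-Y)-(x-1)X\sum_{i=L-r+1}^Lg_{K+i}x^i,\\
x^{L-r+1}E^{\sigma_0^\flat}&=X-Y-(x-1)bY+(x-1)Y\sum_{i=1}^{L-r}g_{K+i}x^i .
\end{aligned}
$$

Inserting these into Lemma 7(b) yields

$$
(X-Y)(X-x^{L+1}Y)+(x-1)XY\Big(z+\sum_{i=1}^Lg_{K+i}(x^i-1)\Big)=x^{L+m+1-r}.\tag{22}
$$

At the zeros of $X$ and of $Y$, this identity is (6). Its derivative at $x=1$ is

$$2X'(1)-2Y'(1)-(L+1)Y(1)+zX(1)Y(1)=L+m+1-r .$$

Since

$$\frac{2X'(1)}{X(1)}=m+1+\sum_i\frac{1+x_i}{1-x_i},\qquad \frac{2Y'(1)}{Y(1)}=m+\sum_i\frac{1+y_i}{1-y_i},$$

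this is (7). So every positive solution of (2) gives a configuration with value $z$.

**From a configuration to a solution.** Given a configuration, Lemma 7(c) provides a string $\sigma$ with $(D^\sigma,D^{\sigma^\flat})=(X,Y)$. Its first entry is $X(1)-Y(1)=1$. We show that $\sigma$ is closed.

At the zeros of $X$, Lemma 8, Lemma 7(b) and (6) give

$$E^{T^r\sigma}=x^{-r}E^\sigma=-x^{m-r}/Y=-Y .$$

Thus $E^{T^r\sigma}$ and $X-Y$ agree at these $m+1$ points and at $x=1$. Both have degree $m+1$, so they are equal. Comparing leading coefficients with $D^{T^r\sigma}=X$, we see that the last entry of $T^r\sigma$ is $1$.

By (17), the shortened string $\hat\sigma$ has $D^{\hat\sigma}=Y$, and $xE^{\hat\sigma}=X$ at the zeros of $Y$. At these zeros we therefore have

$$E^{T^{L-r}\hat\sigma}=x^{r-L-1}X=x^m/X=E^{\sigma^\flat}.$$

The two outer polynomials have degree $m$ and also agree at $1$, so they are equal. Both strings have $D=Y$, and Lemma 7(a) gives $T^{L-r}\hat\sigma=\sigma^\flat$.

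Hence every configuration comes from a positive solution of (2), with $z$ equal to its value. Parts 1 and 2 follow from Lemma 5, since $f(z)$ is a positive solution for every $z<\lambda$.

**The mutual information.** Let $z=-s<0$. As in [4], consider

$$\Phi=\sum_{j=1}^K\big(sf_j-\log(sf_j)-1\big)+\sum_{i=1}^{K+L-1}(g_i-\log g_i-1)+\sum_{j=1}^K\sum_{i=j}^{j+L-1}f_jg_i .$$

Equations (1) and (2) say that $\Phi$ is stationary in $(f,g)$. So along the solution $d\Phi/ds=S-K/s$, and $\Phi\to0$ as $s\to\infty$. The left side of (8) has the same derivative and the same limit, so it equals $\Phi$. By (1),

$$\Phi=\log P+sS-K-K\log s,\qquad P=\prod_{j=1}^Kf_j^{-1}\prod_{i=1}^{K+L-1}g_i^{-1}.$$

It remains to compute $P$. Put $h_j=1+f_jg_{j+L}$, which equals $1$ for $j\le0$, and $Q=\prod_{j\le K}h_j$. For $1\le j\le K$ we have $\gamma_j+g_j+g_{j+L}=h_j/f_j$. Multiplying (19) over the strings $\sigma_1,\dots,\sigma_r,\hat\sigma_{r+1},\dots,\hat\sigma_L$ gives

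$$PQ=X_*^{\,r}\,Y_*^{\,L-r}.\tag{23}$$

Applying (19) to $\sigma_0$ and $\sigma_0^\flat$ gives $X_*/Y_*=1+1/f_1=1/(f_1g_1)$.

For $1\le j<K$, (10) can be written as

$$f_{j+1}h_j=f_j(1+f_{j+1}g_j),\qquad g_{j+1}(1+f_{j+1}g_j)=g_jh_{j+1-L}.$$

Hence $f_{j+1}g_{j+1}h_j=f_jg_jh_{j+1-L}$, and so

$$f_jg_j\,h_{j-1}\cdots h_{j-L+1}=f_1g_1=Y_*/X_*\qquad(1\le j\le K).\tag{24}$$

For $K-L<j\le K$ we have $h_j=\alpha_{j+L-1}/\alpha_{j+L}$. Thus $\prod_{j\le K-i}h_j=Q\,g_{K+L-i}$ for $1\le i<L$. The product of (24) over $j$ is therefore

$$Q^{L-1}/P=(Y_*/X_*)^K.$$

Eliminating $Q$ by (23) and using $K=mL+r$, we obtain $P=X_*^{\,m+r}\,Y_*^{\,L-1-m-r}$. This proves (8). ∎

## 5 Results and Discussion

In the examples all taps have power one.

### 5.1 The Marchenko–Pastur law

For $K=1$ we have $q=(1-G)^2$, and (9) simplifies to $z=1/G+L/(1-G)$. This is the equation of the Marchenko–Pastur law. The supremum over $G<0$ is its lower edge $(\sqrt L-1)^2$.

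### 5.2 Four taps and frames of length four

For $K=L=4$, (9) becomes

$$G=\frac{1-q^2}4,\qquad z=\frac{1+q}{q^2(1-q)}+\frac4{1+q^2}.$$

This solves the example of [1, Section 5.3.2], whose eigenvalues are ours divided by $11$. Maximizing over $q>1$ gives $\lambda\approx0.184$.

The formula also shows that no solution by radicals exists. The rational function $z(q)$ has degree five, with one double pole and three simple poles. Its monodromy group is therefore a transitive subgroup of $S_5$ containing a transposition, hence all of $S_5$. So $q$ cannot be expressed by radicals in $z$, and neither can $G$.

### 5.3 Two taps

For $L=2$ and $K=3$ we have $m=r=1$. The polynomials

$$X=(6x-1)(3x-1),\qquad Y=3(4x-1)$$

form a configuration with $S=7$ and value $0$. The corresponding solution of (2) is $f=(2,3,2)$.

For any $K$, put $\omega=\pi/(K+3)$. Then

$$f_j=\frac{\sin j\omega\,\sin(j+2)\omega}{\sin^2\omega},\qquad
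\frac1{g_i}=\frac{2\cos\omega\,\sin i\omega\,\sin(i+1)\omega}{\sin^2\omega}$$

solve (2) at $z=0$. By (P2) and Lemma 5, $\lambda>0$ and this solution is $f(0)$. Summing gives

$$K\int\frac{d\mu(t)}t=\frac{K+3}{2\sin^2\omega}-K-2\sim\frac{K^3}{2\pi^2}.$$

After rescaling to total power one, this agrees with Theorem 2 for $\tau=\frac12$.

### 5.4 General remarks on the scope

In both theorems the limit $N\to\infty$ is taken first. We make no claim about how large $N$ must be in terms of $K$. Both proofs use that the blocks are square and the taps independent. Theorem 4 also needs equal powers, since only then does differencing lead to (10). For $K>L$ it is an exact reduction to the system (6), which in general must still be solved numerically.

## 6 Conclusion

In the large antenna limit, a square MIMO channel with a fixed profile of at least two independent Gaussian taps is much harder to invert than its shape suggests. Its spectral gap decays like $K^{-4}$, and the power needed for zero forcing grows like $K^2$. At unit total power, both constants depend only on the delay spread. For equal tap powers the limiting equations are integrable, which yields the distribution, the gap and the mutual information for every frame length from the system (6).
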